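\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Necessary and Sufficient Condition for the Monotonicity of the Multiplicative Algorithm for Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative algorithm (MA) with power $\lambda\in(0,1]$ is known to be monotonic for a criterion $\phi$ when $\psi(X)=-\phi(X^{-1})$ is isotonic and concave. We replace this sufficient condition by an exact one. For every differentiable isotonic criterion and every $\lambda>0$, we show that MA is monotonic on all design spaces if and only if it is monotonic on saturated designs, and that this is equivalent to an explicit first-order condition on $\phi$. For $\lambda=1$ and a nonvanishing gradient, the condition is quasi-concavity of $\psi$. In general, the monotone powers are those up to a threshold. We determine this threshold within a factor of two from a curvature index of $\phi$, and show that neither of the two bounds can be improved. We also find exactly how the threshold changes on passing to a parameter subsystem. Our examples include a family of criteria with explicit thresholds, and a smooth strictly concave criterion for which no power is monotone.
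\end{abstract}

\section{Introduction}\label{sec:intro}

In approximate optimal design, an experimenter divides the observations among $n$ candidate experiments in order to estimate a parameter in $\bbR^d$ (see~\cite{Pukel}). Let $\bbS^d$ and $\bbS^d_{++}$ be the sets of symmetric and of positive definite $d\times d$ matrices, with the Loewner order $\preceq$ and the inner product $\ip{A}{B}=\tr(AB)$. A \emph{design space} is a finite family $A_1,\dots,A_n$ of nonzero positive semidefinite matrices, the Fisher information matrices of the experiments. A \emph{design} is a point $w$ of the unit simplex $\Delta_n$. The problem is
\begin{equation}\label{eq:OED}
\sup\,\{\phi(M(w)):\ w\in\Delta_n,\ M(w)\succ0\},\qquad M(w):=\textstyle\sum_{i=1}^n w_iA_i. \tag{OED}
\end{equation}
Throughout, a \emph{criterion} is a differentiable function $\phi:\bbS^d_{++}\to\bbR$ that is isotonic, meaning that $M\preceq N$ implies $\phi(M)\le\phi(N)$. Thus $\nabla\phi\succeq0$. We do not assume concavity. Standard choices are the D-criterion $\ln\det M$, the A-criterion $-\tr(M^{-1})$ and the $p^{\rm th}$-mean criterion $-\tr(M^{-p})$, $p>0$.

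The multiplicative algorithm (MA) of Silvey, Titterington and Torsney~\cite{STT} fixes a power $\lambda>0$ and repeats the step $w\mapsto w^+$ given by
\begin{equation}\label{eq:MA}
w_i^+:=\frac{w_i\,g_i^\lambda}{\sum_{j}w_j\,g_j^\lambda},\qquad g_i:=\ip{\nabla\phi(M(w))}{A_i}. \tag{MA}
\end{equation}
Since $\sum_iw_ig_i=\ip{\nabla\phi(M)}{M}$ for $M=M(w)\succ0$, the step is defined exactly when $\nabla\phi(M)\ne0$. We call such a matrix $M$ \emph{regular}, and we call $\phi$ regular if every $M\succ0$ is regular. We say that $\lambda$ is \emph{monotone at} a regular $M$ if
\[
\phi(M(w^+))\ge\phi(M)
\]
for every design space and every design $w$ with $M(w)=M$ and $M(w^+)\succ0$. We say that $\lambda$ is \emph{monotone for} $\phi$ if it is monotone at every regular $M$.

Early monotonicity results concerned particular criteria: the D-criterion with $\lambda=1$~\cite{Titter}, and the A-criterion with $\lambda=1/2$ and rank-one $A_i$~\cite{Fellman,Torsney}. The general theorem is due to Yu~\cite{Yu}. It states that every $\lambda\in(0,1]$ is monotone for $\phi$ provided that
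\begin{equation}\label{eq:psi}
\psi(X):=-\phi(X^{-1})\quad\text{is concave on }\bbS^d_{++}.
\end{equation}
Zhao~\cite[Theorem~1]{Zhao25} gave a short proof based on the matrix Cauchy--Schwarz (MCS) inequality, and that proof is our starting point. Yu also observed numerically that $\lambda=1$ is not monotone for $-\tr(M^{-2})$, so some hypothesis is needed. A separate line of work studies convergence rates~\cite{Cohen,Zhao22,ChuLi}. The closest of these papers to ours is that of Chu and Li~\cite{ChuLi}, who obtain rates for log-homogeneous objectives by choosing the power from a relative bound on the Hessian. All of these results give sufficient conditions. We know of no earlier description of the pairs $(\phi,\lambda)$ for which MA is monotonic.

Our main result, Theorem~\ref{thm:main}, gives such a description. With $q:=1/\lambda$, the power $\lambda$ is monotone at $M$ \emph{if and only if}
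\begin{equation}\label{eq:C}
\big\langle\nabla\phi(M),\,(MN^{-1})^{q}(N-M)\big\rangle\ge0\quad\Longrightarrow\quad\phi(N)\ge\phi(M),\qquad\forall\,N\succ0. \tag{${\rm C}_q$}
\end{equation}
The reason is that the worst case for MA is always found among saturated designs, which consist of $d$ rank-one experiments. The theorem has the following consequences.
\begin{itemize}
\item There is a threshold $\lambda^*(\phi)\in[0,\infty]$ such that $\lambda$ is monotone exactly when $\lambda\le\lambda^*(\phi)$. For regular $\phi$, monotonicity is strict below the threshold (Proposition~\ref{prop:threshold}).
\item For regular $\phi$, the conclusion of the theorem of Yu and Zhao holds if and only if $\psi$ is \emph{quasi-concave} (Theorem~\ref{thm:unit}). This is weaker than~\eqref{eq:psi}, even up to a change of scale of $\phi$ (Example~\ref{eg:quasi}).
\item Applying a regular criterion to a proper parameter subsystem changes its threshold from $\lambda^*$ to exactly $\min\{1,\lambda^*\}$ (Proposition~\ref{prop:sub}).
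\item For regular $C^2$ criteria, $1/\kappa\le\lambda^*\le2/\kappa$, where $\kappa$ is a curvature index of $\phi$. We find the best possible bounds for each $\kappa$ (Theorem~\ref{thm:curv} and Proposition~\ref{prop:sharp}). In particular, a monotone power exists if and only if $\kappa<\infty$.
\end{itemize}

The proof rests on a one-parameter extension of the MCS inequality (Lemma~\ref{lem:key}), which uses two ingredients from other fields. One is the integral representation of the Fuss--Catalan generating function~\cite{Mlot,LiuPego}. The other is the idea of replacing a general decomposition of the identity by a spectral one, by means of an operator Jensen inequality. In quantum information theory this idea is used to show that projective measurements attain certain measured divergences~\cite{Matsumoto,BFT,FFF}.

\section{Characterization of the Monotonicity of MA}\label{sec:main}

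For $q>0$, let
\[
h_q(r):=r^{1-q}-r^{-q},\qquad r>0.
\]
Scalar functions act on symmetric matrices through their eigenvalues. Given a regular $M$ and $N\succ0$, we write
\begin{equation}\label{eq:PR}
P:=M^{1/2}\nabla\phi(M)M^{1/2},\qquad R:=M^{-1/2}NM^{-1/2},\qquad
\rho_q(M,N):=\frac{\ip{P}{R^{1-q}}}{\ip{P}{R^{-q}}}.
\end{equation}
Here $P\succeq0$ and $P\neq0$, so $\rho_q$ is positive. The power in~\eqref{eq:C} is $(MN^{-1})^q=M^{1/2}R^{-q}M^{-1/2}$, and therefore
\begin{equation}\label{eq:premise}
\big\langle\nabla\phi(M),(MN^{-1})^{q}(N-M)\big\rangle=\ip{P}{h_q(R)}=\big(\rho_q(M,N)-1\big)\ip{P}{R^{-q}}.
\end{equation}

We need two known facts. The first is the following case of the MCS inequality~\cite[Corollary~1]{Zhao25}: if $B_i\succeq0$, $\sum_iB_i=I$ and $r_i>0$, then
\begin{equation}\label{eq:MCS}
\textstyle\big(\sum_ir_iB_i\big)^{-1}\preceq\sum_ir_i^{-1}B_i.
\end{equation}
For the second, let $q>1$. Then $h_q$ increases on $(0,q/(q-1)]$ from $-\infty$ to its maximum $z_q:=(q-1)^{q-1}/q^q$, and decreases afterwards. Let $b_q:(-\infty,z_q]\to(0,q/(q-1)]$ be the inverse of the increasing branch. It solves $b=1+zb^q$ and is the generating function of the Fuss--Catalan numbers.

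\begin{lemma}[{M{\l}otkowski~\cite{Mlot}; see Liu and Pego~\cite[Theorem~5 and Lemma~3]{LiuPego}}]\label{lem:FC}
For each real $q>1$ there is a probability measure $\nu$ on $[0,1/z_q]$ such that $b_q(z)=\int(1-tz)^{-1}\,d\nu(t)$ for all $z<z_q$.
\end{lemma}

These two facts give the following lemma, which reduces to~\eqref{eq:MCS} when $q=1$.

\begin{lemma}\label{lem:key}
Let $q>0$, let $B_1,\dots,B_n\succeq0$ satisfy $\sum_iB_i=I$, and let $r_1,\dots,r_n>0$. Then there is $R\succ0$ such that
\begin{equation}\label{eq:key}
\textstyle R\preceq\sum_ir_iB_i\qquad\text{and}\qquad h_q(R)\succeq\sum_ih_q(r_i)B_i.
\end{equation}
If $q\ge1$, we can also require $R\preceq(\sum_ir_i^{-1}B_i)^{-1}$.
\end{lemma}

\begin{proof}
For $q<1$, take $R:=\sum_ir_iB_i$. By~\eqref{eq:MCS}, $(R+tI)^{-1}\preceq\sum_i(r_i+t)^{-1}B_i$ for all $t\ge0$. The second inequality in~\eqref{eq:key} then follows from the formula
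\[
h_q(r)=\frac{\sin(\pi q)}{\pi}\int_0^\infty\Big(1-\frac{1+t}{r+t}\Big)\,t^{-q}\,dt.
\]

For $q\ge1$, the additional requirement implies the first inequality in~\eqref{eq:key}, again by~\eqref{eq:MCS}. If $q=1$, take $R:=(\sum_ir_i^{-1}B_i)^{-1}$. If $q>1$, put
\[
\textstyle z_i:=h_q(r_i)\le z_q,\qquad Z:=\sum_iz_iB_i\preceq z_qI,\qquad R:=b_q(Z)\succ0.
\]
Then $h_q(R)=Z$. Also $b_q(z_i)\le r_i$, because $b_q(z_i)$ is the smallest solution of $h_q(r)=z_i$. It therefore suffices to prove
\begin{equation}\label{eq:jensen}
\textstyle b_q(Z)^{-1}\succeq\sum_ib_q(z_i)^{-1}B_i.
\end{equation}
Both sides are continuous in $(z_i)$, so we may assume that all $z_i<z_q$. Then $1-tz_i>0$ for $t\in[0,1/z_q]$. Fix a vector $x$ and set $x_t:=(I-tZ)^{-1}R^{-1}x$. Lemma~\ref{lem:FC} gives $\int x_t\,d\nu(t)=x$, and hence
\[
x^\top R^{-1}x=\int x_t^\top(I-tZ)x_t\,d\nu(t)=\sum_i\int(1-tz_i)\,\|B_i^{1/2}x_t\|^2\,d\nu(t).
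\]
By the Cauchy--Schwarz inequality, the $i$-th term is at least
\[
\frac{\big\|\int B_i^{1/2}x_t\,d\nu(t)\big\|^2}{\int(1-tz_i)^{-1}\,d\nu(t)}=\frac{x^\top B_ix}{b_q(z_i)}.
\]
This proves~\eqref{eq:jensen}.
\end{proof}

We now apply Lemma~\ref{lem:key} to one step of MA. The power of this step need not equal $1/q$.

\begin{lemma}\label{lem:step}
Suppose that~\eqref{eq:C} holds at a regular $M$. Let $M(w)=M$, let $w^+$ be the result of~\eqref{eq:MA} with power $\alpha>0$, and assume $M(w^+)\succ0$. Put $S(u):=\sum_{i:\,g_i>0}w_ig_i^u$ and $t:=1-\alpha q$. Then
\[
\phi\big(M(w^+)/c\big)\ge\phi(M),\qquad\text{where}\quad c:=\frac{S(t+\alpha)}{S(t)\,S(\alpha)}.
\]
\end{lemma}

\begin{proof}
The matrices $B_i:=w_iM^{-1/2}A_iM^{-1/2}$ sum to $I$ and satisfy $\ip{P}{B_i}=w_ig_i$. For $\varepsilon>0$, define
\[
s_i:=(g_i+\varepsilon)^\alpha,\qquad\tau:=\frac{\sum_iw_ig_is_i^{1-q}}{\sum_iw_ig_is_i^{-q}},\qquad r_i:=s_i/\tau.
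\]
The choice of $\tau$ makes $\sum_iw_ig_ih_q(r_i)=0$. Since $P\succeq0$, the matrix $R$ of Lemma~\ref{lem:key} satisfies $\ip{P}{h_q(R)}\ge0$. By~\eqref{eq:premise},~\eqref{eq:C} and isotonicity,
\[
\textstyle\phi(M)\le\phi(M^{1/2}RM^{1/2})\le\phi\big(\tau^{-1}\sum_iw_is_iA_i\big).
\]
As $\varepsilon\downarrow0$, we have $\tau\to S(t+\alpha)/S(t)$ and $\sum_iw_is_iA_i\to S(\alpha)M(w^+)$. The claim follows from the continuity of $\phi$.
\end{proof}

Call a design with $M(w)\succ0$ \emph{saturated} if $n=d$ and every $A_i$ has rank one.

\begin{theorem}[Characterization of monotonicity]\label{thm:main}
Let $\phi$ be a criterion, let $M$ be regular, let $\lambda>0$ and put $q:=1/\lambda$. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item The power $\lambda$ is monotone at $M$.
\item $\phi(M(w^+))\ge\phi(M)$ for every saturated design with $M(w)=M$ and all $g_i>0$.
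\item $\phi\big(N/\rho_q(M,N)\big)\ge\phi(M)$ for all $N\succ0$.
\item Condition~\eqref{eq:C} holds at $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). This is immediate, since $M(w^+)\succ0$ when all $g_i>0$.

(b)$\Rightarrow$(c). Take a spectral decomposition $R=\sum_{j=1}^dr_jv_jv_j^\top$ and put $\mu_j:=v_j^\top Pv_j$. The kernel of $P$ is a proper subspace, so the orthonormal bases with no vector in it are dense. By continuity, we may thus assume that all $\mu_j>0$. Define
\[
w_j:=\frac{\mu_jr_j^{-q}}{\ip{P}{R^{-q}}},\qquad A_j:=\frac1{w_j}\,M^{1/2}v_jv_j^\top M^{1/2},\qquad j=1,\dots,d.
\]
This is a saturated design with $M(w)=M$ and $g_j=\mu_j/w_j=\ip{P}{R^{-q}}\,r_j^q>0$. So $g_j^\lambda$ is proportional to $r_j$. As $\sum_jw_jr_j=\rho_q(M,N)$, we get $w_j^+=w_jr_j/\rho_q(M,N)$ and $M(w^+)=N/\rho_q(M,N)$. Now apply (b).

(c)$\Rightarrow$(d). By~\eqref{eq:premise}, the premise of~\eqref{eq:C} says that $\rho_q(M,N)\ge1$. Then $\phi(N)\ge\phi(N/\rho_q(M,N))\ge\phi(M)$.

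(d)$\Rightarrow$(a). Apply Lemma~\ref{lem:step} with $\alpha=\lambda$. Then $t=0$ and $c=1/S(0)\ge1$, so $\phi(M(w^+))\ge\phi(M(w^+)/c)\ge\phi(M)$.
\end{proof}

\begin{remark}
The proof is constructive. If $N$ violates~\eqref{eq:C}, then the formulas in the step (b)$\Rightarrow$(c), applied after a small perturbation if some $\mu_j$ vanishes, give a $d$-point design on which MA strictly decreases $\phi$.
\end{remark}

\subsection{Strict monotonicity and the threshold}

If $\phi$ is regular, then $s\mapsto\phi(sN)$ is strictly increasing for each $N\succ0$, since its derivative is $\ip{\nabla\phi(sN)}{N}>0$. Combined with Lemma~\ref{lem:step}, this yields strict monotonicity.

\begin{prop}\label{prop:threshold}
For every criterion $\phi$ there is $\lambda^*(\phi)\in[0,\infty]$ such that $\lambda\in(0,\infty)$ is monotone for $\phi$ if and only if $\lambda\le\lambda^*(\phi)$. If $\phi$ is regular and $\lambda<\lambda^*(\phi)$, then $\phi(M(w^+))>\phi(M(w))$ whenever $w^+\ne w$ and $M(w),M(w^+)\succ0$.
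\end{prop}

\begin{proof}
Let $1/q$ be monotone for $\phi$ and let $0<\alpha<1/q$. By Theorem~\ref{thm:main}, Lemma~\ref{lem:step} applies at every regular $M$, and now $t>0$. We have
\[
S(t+\alpha)-S(t)S(\alpha)=\tfrac12\textstyle\sum_{i,j}w_iw_j\,(g_i^t-g_j^t)(g_i^\alpha-g_j^\alpha)\ge0.
\]
So $c\ge1$, and $\alpha$ is monotone. If $w^+\neq w$, then $g_i$ is not constant on the support of $w$, and $c>1$. For regular $\phi$, this gives $\phi(M(w^+))>\phi(M(w^+)/c)\ge\phi(M(w))$. Finally, the set of monotone powers is closed in $(0,\infty)$ by Theorem~\ref{thm:main}(c), because $\rho_q$ is continuous in $q$.
\end{proof}

Strict monotonicity is one of the hypotheses of Yu's convergence theorem~\cite[Theorem~2]{Yu}. Under~\eqref{eq:psi} it was known for $\lambda\in(0,1)$; see~\cite[Section~4]{Yu} and~\cite[Proposition~1]{Zhao25}.

\subsection{The unit power and parameter subsystems}

We next identify the criteria for which the conclusion of the theorem of Yu and Zhao is true. Recall that a function is quasi-concave if its superlevel sets are convex.

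\begin{theorem}\label{thm:unit}
Let $\phi$ be a regular criterion. Every $\lambda\in(0,1]$ is monotone for $\phi$ if and only if $\psi(X)=-\phi(X^{-1})$ is quasi-concave on $\bbS^d_{++}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:threshold}, it is enough to consider $\lambda=1$. Put $X:=M^{-1}$ and $Y:=N^{-1}$. The chain rule gives $\nabla\phi(M)=X\nabla\psi(X)X$, and $MN^{-1}(N-M)=M(X-Y)M$. For $q=1$, condition~\eqref{eq:C} therefore reads
\begin{equation}\label{eq:pseudo}
\ip{\nabla\psi(X)}{Y-X}\le0\quad\Longrightarrow\quad\psi(Y)\le\psi(X).
\end{equation}
The rest is a standard argument (cf.~\cite{AE}). Suppose that~\eqref{eq:pseudo} holds for all $X,Y\succ0$, and let $X$ lie on the segment $[Y_0,Y_1]$. Then $\ip{\nabla\psi(X)}{Y_j-X}\le0$ for some $j\in\{0,1\}$, so $\psi(X)\ge\min_j\psi(Y_j)$. Thus $\psi$ is quasi-concave.

Conversely, let $\psi$ be quasi-concave and $\psi(Y)>\psi(X)$. For small $\varepsilon>0$ we have $\psi(Y-\varepsilon I)>\psi(X)$, so $\psi\ge\psi(X)$ on the segment $[X,Y-\varepsilon I]$. Differentiating at $X$ gives $\ip{\nabla\psi(X)}{Y-X}\ge\varepsilon\tr\nabla\psi(X)>0$. This proves~\eqref{eq:pseudo}.
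\end{proof}

\begin{remark}
A concave $\psi$ satisfies~\eqref{eq:pseudo} whether or not $\phi$ is regular. Hence Theorem~\ref{thm:main} and Proposition~\ref{prop:threshold} contain~\cite[Theorem~1]{Yu} and~\cite[Theorem~1]{Zhao25}. For homogeneous criteria, Theorem~\ref{thm:unit} also gives their converse. Indeed, if $\phi$ is positive and homogeneous of degree one, then so is $X\mapsto1/\phi(X^{-1})$, and such a function is quasi-concave only if it is concave. So $\lambda=1$ is monotone for $\phi$ if and only if the equivalent criterion $-1/\phi$ satisfies~\eqref{eq:psi}.
\end{remark}

When only a subsystem $K^\top\theta$ of the parameter $\theta$ is of interest, one applies the criterion to the information matrix $C_K(M):=(K^\top M^{-1}K)^{-1}$. The next result, proved in Appendix~\ref{app:sub}, gives the effect on the threshold.

\begin{prop}\label{prop:sub}
Let $K\in\bbR^{d\times s}$ have rank $s$, where $1\le s<d$. Let $\phi_0$ be a regular criterion on $\bbS^s_{++}$, and let $\phi(M):=\phi_0(C_K(M))$. Then $\lambda^*(\phi)=\min\{1,\lambda^*(\phi_0)\}$.
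\end{prop}

For instance, the c-criterion and the D-criterion for a proper subsystem both have threshold exactly one.

\subsection{Curvature bounds on the threshold}

From now on, $d\ge2$. Let $\phi$ be a regular $C^2$ criterion. For $\kappa\ge0$, consider the quadratic form
\[
Q_M(H):=D^2\phi(M)[H,H]+\kappa\,\ip{\nabla\phi(M)}{HM^{-1}H},\qquad H\in\bbS^d.
\]
The \emph{curvature index} $\kappa(\phi)$ is the least $\kappa\ge0$ such that
\begin{equation}\label{eq:index}
Q_M(H)\ge0\quad\text{for all }M\succ0\text{ and all }H\in\bbS^d\text{ with }\ip{\nabla\phi(M)}{H}=0.
\end{equation}
We set $\kappa(\phi):=\infty$ if there is no such $\kappa$. Condition~\eqref{eq:index} is a matrix counterpart of the upper Hessian bound of Chu and Li~\cite[Eq.~(7)]{ChuLi}. In the increasing case they assume log-homogeneity, together with either a constant at most one or an additional lower bound on the Hessian. We need none of these assumptions.

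The next lemma integrates~\eqref{eq:index} along a curve, in the manner of second-order tests for quasi-convexity~\cite{Crouzeix}. Let $\ell_a(r):=(r^a-1)/a$ for $a\ne0$, and $\ell_0(r):=\ln r$.

\begin{lemma}\label{lem:path}
Suppose that~\eqref{eq:index} holds, and put $a:=1-\kappa$. In the notation~\eqref{eq:PR}, if $\ip{P}{\ell_a(R)}\ge0$ then $\phi(N)\ge\phi(M)$, and if $\ip{P}{\ell_a(R)}>0$ then $\phi(N)>\phi(M)$. For diagonal $M$ and $N$, it suffices that~\eqref{eq:index} hold for diagonal matrices.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, define $R_t$ by $\ell_a(R_t)=t\,\ell_a(R)$, and put $N_t:=M^{1/2}R_tM^{1/2}$. Then $N_0=M$ and $N_1=N$. The matrices $R_t$ have a common eigenbasis, and for each eigenvalue $r(t)$ the product $r^{-\kappa}r'$ is constant. Hence $r''=\kappa(r')^2/r$ and $N_t''=\kappa N_t'N_t^{-1}N_t'$. So $\zeta(t):=\phi(N_t)$ satisfies
\[
\zeta'(0)=\ip{P}{\ell_a(R)},\qquad\zeta''(t)=Q_{N_t}(N_t').
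\]
Write $N_t'=H_t+\beta_tN_t$, where $\beta_t:=\zeta'(t)/\ip{\nabla\phi(N_t)}{N_t}$. Then $\ip{\nabla\phi(N_t)}{H_t}=0$. Denoting the associated bilinear form by $Q_{N_t}(\cdot,\cdot)$, we obtain from~\eqref{eq:index} that
\[
\zeta''(t)=Q_{N_t}(H_t)+\beta_t\big(2Q_{N_t}(H_t,N_t)+\beta_tQ_{N_t}(N_t)\big)\ge\gamma(t)\,\zeta'(t)
\]
for a continuous function $\gamma$. Thus $\zeta'(t)\exp(-\int_0^t\gamma)$ is nondecreasing, which proves both implications. If $M$ and $N$ are diagonal, then so are $N_t$ and $H_t$.
\end{proof}

\begin{theorem}\label{thm:curv}
Let $\phi$ be a regular $C^2$ criterion with curvature index $\kappa\in[0,\infty]$. With the conventions $1/0=\infty$ and $1/\infty=0$,
\begin{equation}\label{eq:bounds}
\frac\kappa2\ \le\ \frac1{\lambda^*(\phi)}\ \le\ \bar q(\kappa):=
\begin{cases}\kappa,&0\le\kappa\le1,\\ 1,&1\le\kappa\le2,\\ \kappa-1,&\kappa\ge2.\end{cases}
\end{equation}
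In particular, $1/\kappa\le\lambda^*(\phi)\le2/\kappa$, and some power is monotone for $\phi$ if and only if $\kappa<\infty$.
\end{theorem}

\begin{proof}
For the right inequality, let $\kappa<\infty$ and $a:=1-\kappa$, and take any $q>0$ with $q\ge\bar q(\kappa)$. Since $\bar q(\kappa)=\max\{\kappa-1,\min\{\kappa,1\}\}$, we have
\[
-q\le\min\{a,0\}\qquad\text{and}\qquad1-q\le\max\{a,0\}.
\]
For fixed $r>0$, the number $h_q(r)$ is the secant slope of the convex function $t\mapsto r^t$ between $-q$ and $1-q$. The number $\ell_a(r)$ is its secant slope between $0$ and $a$, or its derivative at $0$ if $a=0$. Secant slopes of a convex function are nondecreasing in both endpoints, so $h_q\le\ell_a$. Hence $\ip{P}{h_q(R)}\ge0$ implies $\ip{P}{\ell_a(R)}\ge0$, and Lemma~\ref{lem:path} gives~\eqref{eq:C}. By Theorem~\ref{thm:main}, $1/q$ is monotone.

For the left inequality, let $1/q$ be monotone, and let $\ip{\nabla\phi(M)}{H}=0$. Put $E:=M^{-1/2}HM^{-1/2}$ and $v:=\ip{P}{E^2}=\ip{\nabla\phi(M)}{HM^{-1}H}$. As $\ip{P}{E}=0$ and $h_q(1+x)=x-qx^2+O(x^3)$, identity~\eqref{eq:premise} gives $\rho_q(M,M+tH)=1-t^2qv/\tr P+O(t^3)$. Therefore
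\[
\frac{M+tH}{\rho_q(M,M+tH)}=M+tH+t^2\,\frac{qv}{\tr P}\,M+O(t^3).
\]
Since $\ip{\nabla\phi(M)}{M}=\tr P$, Theorem~\ref{thm:main}(c) yields
\[
0\le t^2\big(qv+\tfrac12D^2\phi(M)[H,H]\big)+o(t^2)\qquad\text{as }t\to0.
\]
Thus~\eqref{eq:index} holds with the constant $2q$, and $\kappa\le2q$.
\end{proof}

Neither side of~\eqref{eq:bounds} can be improved for any $\kappa$, even among concave homogeneous criteria. The proof is in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
Let $0<\kappa<\infty$. Over the smooth positive concave criteria that are homogeneous of degree one and have curvature index $\kappa$, the infimum of $1/\lambda^*(\phi)$ is $\kappa/2$ and the supremum is $\bar q(\kappa)$.
\end{prop}

For criteria that depend only on the eigenvalues, the index is controlled by diagonal matrices. We prove this in Appendix~\ref{app:spec}.

\begin{prop}\label{prop:spec}
Let $\phi$ be a regular $C^2$ criterion with $\phi(UMU^\top)=\phi(M)$ for all orthogonal $U$. Let $\kappa_0$ be the index obtained by restricting~\eqref{eq:index} to diagonal $M$ and $H$. If $\kappa_0\notin(1,2)$, then $\kappa(\phi)=\kappa_0$. Otherwise $\kappa_0\le\kappa(\phi)\le2$. In both cases,~\eqref{eq:bounds} holds with $\kappa_0$ in place of $\kappa$.
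\end{prop}

\subsection{Illustrating Examples}

\begin{example}[Quasi-concavity without concavity]\label{eg:quasi}
Let $\phi(M):=-\psi(M^{-1})$, where
\[
\psi(X):=X_{11}+\sqrt{X_{11}^2+X_{22}}.
\]
Functions of this kind are classical in the study of quasi-concavity (cf.~\cite{AE}). The criterion $\phi$ is regular. For $t>0$, the inequality $\psi(X)\ge t$ is equivalent to the linear inequality $2tX_{11}+X_{22}\ge t^2$. So $\psi$ is quasi-concave, and every $\lambda\in(0,1]$ is monotone by Theorem~\ref{thm:unit}.

MA is unchanged if $\psi$ is replaced by $\chi\circ\psi$ with $\chi'>0$, but no such replacement is concave. Indeed, a differentiable concave function has a constant gradient along any segment on which it is constant. On the convex level set $\{\psi=t\}$, however, the derivative of $\chi\circ\psi$ with respect to $X_{22}$ is $\chi'(t)/(2(t-X_{11}))$, which is not constant.
\end{example}

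\begin{example}[Trace criteria]\label{eg:trace}
Let $\phi(M):=\tr u(M)$, where $u$ is smooth on $(0,\infty)$ with $u'>0$ and $u''\le0$. For $M=\Diag(m)$ and diagonal $H$, we have $Q_M(H)=\sum_j(u''(m_j)+\kappa u'(m_j)/m_j)H_{jj}^2$. Together with the choice $M=tI$ and $H=\Diag(1,-1,0,\dots,0)$, this shows that
\[
\kappa_0=\sup_{t>0}\ \frac{-t\,u''(t)}{u'(t)}.
\]
By Proposition~\ref{prop:spec}, a monotone power exists exactly when this supremum is finite.

For $u(t)=-e^{-t}$ the supremum is infinite. So \emph{no} power is monotone for $-\tr e^{-M}$, although this criterion is smooth and strictly concave and has a positive definite gradient. For $u(t)=-t^{-p}$ we get $\kappa_0=1+p$, so every $\lambda\le\min\{1,1/p\}$ is monotone. This includes the range $\lambda\le1/(1+p)$ conjectured in~\cite{STT} (see~\cite[Section~5]{Yu}).
\end{example}

\begin{example}[Exact thresholds for nested models]\label{eg:nested}
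Let $M_{[k]}$ be the leading $k\times k$ submatrix of $M$. L\"auter's criterion~\cite{Lauter} for a chain of nested models is
\[
\textstyle\phi(M):=\sum_{k=1}^d\beta_k\ln\det M_{[k]},\qquad\beta_k\ge0,\quad\beta_d>0,\quad\sum_kk\beta_k=1.
\]
We use Theorem~\ref{thm:main}(c) to show that
\[
\lambda^*(\phi)=1/(1-\beta_d).
\]
Since $\phi(sN)=\phi(N)+\ln s$, that condition reads $\phi(N)-\phi(M)\ge\ln\rho_q(M,N)$.

Let $L_k$ consist of the first $k$ columns of $I$, and put $V_k:=M^{1/2}L_kM_{[k]}^{-1/2}$. Then $V_k^\top V_k=I$ and $P=\sum_k\beta_kV_kV_k^\top$, so $\tr P=1$ and $P\succeq\beta_dI$. Write $R=\sum_jr_jv_jv_j^\top$ and $\mu_j:=v_j^\top Pv_j\ge\beta_d$, and let $G:=\prod_jr_j^{\mu_j}$. Jensen's inequality, applied in an eigenbasis of $V_k^\top RV_k$, gives
\[
\textstyle\phi(N)-\phi(M)=\sum_k\beta_k\ln\det(V_k^\top RV_k)\ge\sum_k\beta_k\tr\big(V_k^\top(\ln R)V_k\big)=\ln G.
\]
Take $q:=1-\beta_d$ and $T_{jl}:=(\mu_l-\beta_d\delta_{jl})/q\ge0$, where $\delta_{jl}$ is the Kronecker symbol. Then $\sum_lT_{jl}=1$ and $\sum_j\mu_jT_{jl}=\mu_l$. By the AM--GM inequality,
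\[
\sum_j\mu_jr_j^{1-q}=G\sum_j\mu_j\prod_l(r_l^{-q})^{T_{jl}}\le G\sum_l\mu_lr_l^{-q}.
\]
Thus $\rho_q(M,N)\le G$, and $1/q$ is monotone. If instead $q<1-\beta_d$, take $M=I$ and $N=\Diag(1,\dots,1,r)$ with $r\to\infty$. Then $\phi(N)-\phi(M)=\beta_d\ln r$ while $\ln\rho_q=(1-q)\ln r+O(1)$, so the condition fails.

All of these criteria have curvature index one. Indeed, with $E=M^{-1/2}HM^{-1/2}$,
\[
\textstyle-D^2\phi(M)[H,H]=\sum_k\beta_k\|V_k^\top EV_k\|_F^2\le\sum_k\beta_k\|EV_k\|_F^2=\ip{P}{E^2},
\]
with equality for $M=I$ and diagonal $H$. Theorem~\ref{thm:curv} thus gives $1\le\lambda^*\le2$. For $d=2$, the exact thresholds fill the whole interval $(1,2]$ as $\beta_2$ ranges over $(0,1/2]$.
\end{example}

\section{Discussions and Open Problems}

Like the theorem of Yu and Zhao, our results concern guarantees that hold on all design spaces. On one particular design space, a power above $\lambda^*(\phi)$ may still increase the criterion at every step. We have also kept to positive definite moment matrices. Within this setting Theorem~\ref{thm:main} is exact, and Proposition~\ref{prop:sharp} and Example~\ref{eg:nested} show that the curvature index alone cannot replace it. We leave three questions open.
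\begin{itemize}
\item (Diagonal reduction) If $\phi$ depends only on the eigenvalues, does it suffice to check~\eqref{eq:C} for diagonal $M$ and $N$? Proposition~\ref{prop:spec} is only a second-order statement in this direction.
\item (Convergence beyond the threshold) If $\phi$ is concave and $\lambda^*(\phi)<\lambda<2/\kappa(\phi)$, some steps of MA decrease $\phi$. Under what conditions do the values still converge to the optimum of~\eqref{eq:OED}?
\item (Other updates) If $g_i^\lambda$ in~\eqref{eq:MA} is replaced by another increasing function of $g_i$, when do saturated designs remain the worst case?
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:sub}}\label{app:sub}

Fix $M\succ0$, and put $C:=C_K(M)$, $V:=M^{-1/2}KC^{1/2}$ and $P_0:=C^{1/2}\nabla\phi_0(C)C^{1/2}$. The chain rule gives $\nabla\phi(M)=M^{-1}KC\,\nabla\phi_0(C)\,CK^\top M^{-1}$. In the notation~\eqref{eq:PR}, it follows that
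\begin{equation}\label{eq:sub}
V^\top V=I_s,\qquad P=VP_0V^\top,\qquad C_K(N)=C^{1/2}(V^\top R^{-1}V)^{-1}C^{1/2}.
\end{equation}
In particular, $\phi$ is a regular criterion. By Theorem~\ref{thm:main}, it suffices to prove three claims.

\emph{If $q\ge1$ and $\phi_0$ satisfies~\eqref{eq:C} everywhere, then so does $\phi$.} Let $R=\sum_jr_jv_jv_j^\top$ satisfy $\ip{P}{h_q(R)}\ge0$. Lemma~\ref{lem:key}, applied to $B_j:=V^\top v_jv_j^\top V$, provides $R_0\succ0$ with
\[
R_0\preceq(V^\top R^{-1}V)^{-1}\qquad\text{and}\qquad h_q(R_0)\succeq V^\top h_q(R)V.
\]
Then $\ip{P_0}{h_q(R_0)}\ge0$, and~\eqref{eq:sub} gives $\phi(N)\ge\phi_0(C^{1/2}R_0C^{1/2})\ge\phi_0(C)=\phi(M)$.

\emph{If $\phi$ satisfies~\eqref{eq:C} everywhere, then so does $\phi_0$.} Every $C\in\bbS^s_{++}$ equals $C_K(M)$ for some $M\succ0$. Given $R_0\succ0$, put $R:=VR_0V^\top+I-VV^\top$. Then $\ip{P}{h_q(R)}=\ip{P_0}{h_q(R_0)}$ and $C_K(N)=C^{1/2}R_0C^{1/2}$, which proves the claim.

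\emph{If $q<1$, then $1/q$ is not monotone for $\phi$.} Choose a unit vector $x$ in the range of $V$ with $x^\top Px>0$. As $s<d$, there is also a unit vector $y$ with $V^\top y=0$. Define $R$ by $R^{-1}:=I+\frac12(xy^\top+yx^\top)$. Then $V^\top R^{-1}V=I_s$, so $\phi(N)=\phi(M)$. The matrix $R$ has the eigenvalues $2/3$ and $2$, with eigenvectors $(x\pm y)/\sqrt2$, and its other eigenvalues equal $1$. Since $Py=0$ and $h_q(1)=0$,
\[
\ip{P}{h_q(R)}=\tfrac12\,x^\top Px\,\big(h_q(2/3)+h_q(2)\big)=2^{-1-q}(1-3^{q-1})\,x^\top Px>0.
\]
Hence $\rho_q(M,N)>1$ and $\phi(N/\rho_q(M,N))<\phi(N)=\phi(M)$. So Theorem~\ref{thm:main}(c) fails.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{A family of criteria.} Let $\sigma(t):=1/(1+e^{-t})$, and let $\eta:\bbR\to\bbR$ be smooth and nondecreasing. Define
\[
\chi(y):=\int_0^y\sigma(t-\eta(t))\,dt,\qquad F(m_1,m_2):=m_2\,e^{\chi(\ln(m_1/m_2))},\qquad\phi(M):=F(M_{11},M_{22}).
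\]
Write $m_j:=M_{jj}$, $y:=\ln(m_1/m_2)$, $\theta:=y-\eta(y)$ and $\mu:=\sigma(\theta)$. Using subscripts of $F$ for partial derivatives, we have
\[
m_1F_1=\mu F,\qquad m_2F_2=(1-\mu)F,\qquad m_1^2F_{11}=-\eta'(y)\,\mu(1-\mu)F.
\]
The function $F$ is homogeneous of degree one, so its Hessian annihilates $(m_1,m_2)$. With $\alpha_j:=H_{jj}/m_j$, this gives
\[
D^2\phi(M)[H,H]=-\eta'(y)\,\mu(1-\mu)(\alpha_1-\alpha_2)^2F.
\]
Thus $\phi$ is a smooth positive concave regular criterion, homogeneous of degree one.

If $\ip{\nabla\phi(M)}{H}=0$, then $\mu\alpha_1+(1-\mu)\alpha_2=0$. The Cauchy--Schwarz inequality $H_{jj}^2\le M_{jj}(HM^{-1}H)_{jj}$ then yields
\[
\mu(1-\mu)(\alpha_1-\alpha_2)^2F=\big(\mu\alpha_1^2+(1-\mu)\alpha_2^2\big)F\le\ip{\nabla\phi(M)}{HM^{-1}H},
\]
with equality for diagonal $M$ and $H$. Hence $\kappa(\phi)=\sup\eta'$.

\paragraph{A scalar test.} For $y,\delta\in\bbR$, with $\theta$ and $\mu$ as above, let
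\begin{align*}
J(y,\delta)&:=\chi(y+\delta)-\chi(y)-\ln\frac{\mu e^{(1-q)\delta}+1-\mu}{\mu e^{-q\delta}+1-\mu}\\
&\phantom{:}=\delta\int_0^1\Big[\sigma\big(\theta+t\delta-\eta(y+t\delta)+\eta(y)\big)-\sigma\big(\theta+t\delta-q\delta\big)\Big]\,dt.
\end{align*}
The second line uses $\frac{d}{dx}\ln(\mu e^x+1-\mu)=\sigma(\theta+x)$. We claim that $1/q$ is monotone for $\phi$ if and only if $J\ge0$ everywhere. Necessity is Theorem~\ref{thm:main}(c) for $M=\Diag(e^y,1,\dots,1)$ and $N=\Diag(e^{y+\delta},1,\dots,1)$.

For sufficiency, let $\ip{P}{h_q(R)}\ge0$, where $R=\sum_lr_lv_lv_l^\top$. For $j=1,2$, let $u_j$ be the $j$-th column of $M^{1/2}$ divided by $\sqrt{m_j}$. These are unit vectors, and
\[
P=F\cdot\big(\mu u_1u_1^\top+(1-\mu)u_2u_2^\top\big),\qquad u_j^\top Ru_j=N_{jj}/m_j.
\]
Lemma~\ref{lem:key} in dimension one, with $B_l=(u_j^\top v_l)^2$, gives $s_j\in(0,N_{jj}/m_j]$ with $h_q(s_j)\ge u_j^\top h_q(R)u_j$. So $\mu h_q(s_1)+(1-\mu)h_q(s_2)\ge0$. For $\delta:=\ln(s_1/s_2)$, we conclude from $J\ge0$ that
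\[
\ln\frac{\phi(N)}{\phi(M)}\ge\ln s_2+\chi(y+\delta)-\chi(y)\ge\ln\frac{\mu s_1^{1-q}+(1-\mu)s_2^{1-q}}{\mu s_1^{-q}+(1-\mu)s_2^{-q}}\ge0.
\]
This is~\eqref{eq:C}, and the claim follows.

\paragraph{The supremum.} Let $0<q<\bar q(\kappa)$ and $a:=1-\kappa$. Then $a<-q$ or $1-q>\max\{a,0\}$. In the first case $\ell_a(r)<h_q(r)$ for small $r$, and in the second case for large $r$. Fix such an $r=e^\delta$. Take $\eta(y):=\kappa y+c$, which gives index $\kappa$. As $c\to\infty$,
\[
e^cJ(0,\delta)\ \to\ \delta\int_0^1\big(e^{at\delta}-e^{(t-q)\delta}\big)\,dt=\ell_a(r)-h_q(r)<0.
\]
So $1/\lambda^*(\phi)>q$ for large $c$.

\paragraph{The infimum.} Let $q>\kappa/2$. Take $\eta(y):=\varepsilon\tanh(\kappa y/\varepsilon)$ with $\varepsilon>0$, which also gives index $\kappa$. For $\delta\ne0$ and $t\in[0,1]$, the number $k_t:=(\eta(y+t\delta)-\eta(y))/\delta$ satisfies $0\le k_t\le\min\{\kappa t,\,2\varepsilon/|\delta|\}$. By the mean value theorem,
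\[
J(y,\delta)=\delta^2\int_0^1\sigma'(\xi_t)\,(q-k_t)\,dt,\qquad\text{where }|\xi_t-\theta|\le(1+q+\kappa)|\delta|.
\]
If $|\delta|\ge2\varepsilon/q$, the integrand is nonnegative. Otherwise $|\xi_t-\theta|\le\varepsilon':=2\varepsilon(1+q+\kappa)/q$. Since $|(\ln\sigma')'|\le1$, we then have
\[
J(y,\delta)\ge\delta^2\sigma'(\theta)\big(e^{-\varepsilon'}q-e^{\varepsilon'}\kappa/2\big).
\]
This is nonnegative once $\varepsilon$ is small, independently of $y$ and $\delta$. So $1/\lambda^*(\phi)\le q$ for small $\varepsilon$. Together with Theorem~\ref{thm:curv}, the two constructions prove the proposition.\qed

\section{Proof of Proposition~\ref{prop:spec}}\label{app:spec}

Clearly $\kappa_0\le\kappa(\phi)$. It suffices to prove~\eqref{eq:index} for every finite $\kappa\ge\kappa_0$ with $\kappa\notin(1,2)$. The last assertion of the proposition then follows because $\bar q$ is constant on $[1,2]$.

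The map $H\mapsto H-\frac{\ip{\nabla\phi(M)}{H}}{\ip{\nabla\phi(M)}{M}}M$ projects onto the hyperplane in~\eqref{eq:index} and depends continuously on $M$. By continuity and invariance, we may therefore take $M=\Diag(m)$ with $m_1<\dots<m_d$. Let $F_j\ge0$ be the partial derivatives of $m\mapsto\phi(\Diag(m))$. The eigenvalues of $M+tH$ are
\[
m_j+tH_{jj}+t^2\sum_{k\ne j}\frac{H_{jk}^2}{m_j-m_k}+O(t^3).
\]
Hence $\nabla\phi(M)=\Diag(F_1,\dots,F_d)$ and, with $H_0$ the diagonal part of $H$,
\[
Q_M(H)=Q_M(H_0)+\sum_{j<k}c_{jk}H_{jk}^2,\qquad c_{jk}:=\kappa\Big(\frac{F_j}{m_k}+\frac{F_k}{m_j}\Big)-2\,\frac{F_j-F_k}{m_k-m_j}.
\]
If $\ip{\nabla\phi(M)}{H}=0$, then the same holds for $H_0$, and so $Q_M(H_0)\ge0$. It remains to show that $c_{jk}\ge0$.

Put $\tau:=m_k/m_j>1$ and $a:=1-\kappa$. Let $N$ be obtained from $M$ by exchanging $m_j$ and $m_k$. Since $\phi(N)=\phi(M)$, the diagonal case of Lemma~\ref{lem:path} gives
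\[
m_jF_j\,\ell_a(\tau)+m_kF_k\,\ell_a(1/\tau)\le0.
\]
As $\ell_a(1/\tau)=-\tau^{-a}\ell_a(\tau)$ and $\ell_a(\tau)>0$, it follows that $0\le F_j\le\tau^\kappa F_k$. The expression for $c_{jk}$ is affine in $F_j$, and it is nonnegative at $F_j=0$. At $F_j=\tau^\kappa F_k$, it equals
\[
\frac{2\kappa F_k}{m_j}\left(\frac{1+\tau^{\kappa-1}}2-\frac1{\tau-1}\int_1^\tau t^{\kappa-1}\,dt\right).
\]
This is nonnegative as well, because $t\mapsto t^{\kappa-1}$ is convex for $\kappa\notin(1,2)$.\qed

\end{document}
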